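# Finite Satisfiability with Regular Datalog Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Datalog query is *regular* if it has finitely many Myhill–Nerode classes for every interface size. Every Datalog query definable in guarded second-order logic (GSO) is regular. We prove that finite entailment of a regular query from a guarded negation fixpoint sentence is decidable, provided the query comes with a procedure for comparing its classes. An equivalent GSO formula supplies such a procedure.

We also decide finite satisfiability for guarded negation fixpoint logic extended by Datalog programs as connectives. Their arguments are guarded relations that may depend on fixpoint variables and unguarded parameters, and every negatively occurring program must come with a GSO definition. This logic contains PDL with loops, intersection and converse. Already its GSO-definable part is strictly more expressive than guarded negation fixpoint logic with unguarded parameters.

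The procedure is non-elementary. Its main ingredient is a local-to-global theorem: if each cycle of a finite graph admits suitable lexicographic ranks, then finite memory suffices to rank all cycles at once.

## 1 Introduction

**Recursive queries.** Loops, conjunctive regular path queries and nested guarded queries [9] are all definable both in Datalog and in GSO. Bodirsky, Knäuer and Rudolph [7] characterised this intersection and connected it with $\omega$-categorical constraint satisfaction. Over arbitrary structures, one argument decides the entailment of all such queries from guarded constraints: countermodels can be made tree-like, and GSO is decidable on tree-like structures (see [12]).

**Finite-model reasoning.** Over finite structures this argument fails. A tree-like countermodel must be closed up, and the resulting cycles can create matches of unbounded size. The difficulty grows if some matches are required and others forbidden. It grows again if the input of a query is defined by a fixpoint that calls the same query.

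**Related work.** Three lines of research are closest to ours.

- *Fixpoints.* Finite satisfiability is decidable for the two-way $\mu$-calculus [8], guarded fixpoint logic [2], and guarded negation fixpoint logic, GNFP [3]. These logics cannot say that a given element lies on a cycle.
- *Queries.* Unions of conjunctive queries are finitely controllable under guarded constraints [4]. Finite entailment of unions of conjunctive regular path queries is decidable for $\mathcal{ALC}$ [15].
- *Loops.* Satisfiability over arbitrary structures is decidable for PDL with loops [11], with intersection and converse [14], for guarded negation with transitive closure [13], and for GNFP with unguarded parameters, GNFP-UP [6]. Bednarczyk and Swoboda [5] prove that finite satisfiability of PDL with loops is ExpTime-complete when negated non-atomic loops have the form $\mathrm{loop}(\pi^+)$. They record the unrestricted case as open.

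**Our motivation.** The authors of [5] observe that their logic and Bojańczyk's are incomparable, and they ask for finite-model methods that reach beyond PDL. We look for a semantic condition on queries that makes finite reasoning decidable, whatever their syntax, and that survives recursion through the queries.

**Our results.** The logic GNFP(Datalog), defined in Section 2, extends GNFP-UP by Datalog programs as connectives with guarded arguments.

> **Theorem 1.1 (Main result).** Finite satisfiability is decidable for GNFP(Datalog) sentences in which every program under an odd number of negations is supplied with an equivalent GSO formula.

The equivalence is a promise on the input. Positively occurring programs are arbitrary. For entailment, regularity can replace GSO. A *presentation* of a regular query is a program together with an algorithm for comparing its classes.

**Theorem 1.2.** *Given a sentence $\varphi$ as in Theorem 1.1, a Boolean Datalog query $Q_1$ and a presented regular Boolean query $Q_2$, it is decidable whether every finite model of $\varphi\land Q_1$ satisfies $Q_2$.*

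For example, let $\mathfrak B$ be a reduct of a finitely bounded homogeneous structure, and suppose that Datalog solves its constraint satisfaction problem. Then one can decide whether $\varphi$ has a finite model whose reduct maps homomorphically to $\mathfrak B$.

Theorem 1.1 covers GNFP-UP, and hence full PDL with loops, PDL with intersection and converse, and the two-way $\mu$-calculus with fixpoint variables inside loops. The semantic condition covers strictly more.

**Theorem 1.3.** *Some Boolean query definable in both Datalog and GSO is not definable in GNFP-UP over finite structures.*

We take from [8, 5] the plan of representing finite models by trees with a regular foldability condition. Our trees record on each edge the class of the whole model, seen from the two ends of that edge. Recursion through queries forces us to compare ranks of distant positions, and Theorem 4.1 shows how to choose such ranks with finite memory. Finally, Otto's acyclic coverings [17] remove unwanted matches. Proofs omitted from the body are given in the appendix.

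## 2 Preliminaries

**Structures and queries.** Signatures are finite and consist of relation symbols and constants. Structures are non-empty and, unless stated otherwise, finite. A tuple is *guarded* if its entries other than constants are all equal or all occur in one fact. The existential positive formula $\mathrm{gdd}(\bar y)$ expresses this. GSO is second-order logic with quantification over sets of guarded tuples.

Datalog queries are preserved by homomorphisms. If $\mathfrak A\models Q(\bar a)$, then unfolding a derivation gives a *witness* $(W,\bar w)\to(\mathfrak A,\bar a)$ with $W\models Q(\bar w)$. Its treewidth has a bound computable from the program.

An *$n$-pointed structure* has $n$ distinguished *points*, not necessarily distinct. The gluing $F\oplus C$ identifies corresponding points and corresponding constants.

**Definition 2.1 (Regularity).** Put $F\preceq_Q F'$ if $F\oplus C\models Q(\bar c)$ implies $F'\oplus C\models Q(\bar c)$, for every $n$-pointed $C$ and every tuple $\bar c$ in $C$. A Datalog query is *regular* if, for each $n$, this preorder has finitely many equivalence classes. A *presentation* consists of a program and an algorithm deciding $\preceq_Q$.

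The preorder is compatible with gluing and with forgetting, repeating and permuting points. It holds whenever there is a point-preserving homomorphism $F\to F'$.

**Lemma 2.2.** *(a) A program with an equivalent GSO formula defines a regular query and effectively yields a presentation. So does a program defining non-homomorphism to a given reduct of a finitely bounded homogeneous structure.*

*(b) For finitely many presented regular queries and any $n$, one can compute representatives of all classes of the intersection of their preorders.*

**The logic.** Formulae of GNFP(Datalog) are generated by
$$\varphi::=\alpha\mid Y(\bar t)\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\exists x\,\varphi\mid\alpha\land\neg\varphi\mid[\mathrm{lfp}_{Y,\bar y}\,\mathrm{gdd}(\bar y)\land\varphi](\bar t)\mid Q[\bar y_1{:}\varphi_1,\dots,\bar y_m{:}\varphi_m](\bar t).$$
Here $\alpha$ is an atom of the signature or an equality, and $Y$ occurs positively in its body. The free variables of that body other than $\bar y$ are the *parameters* of $Y$, and they count as free in each atom $Y(\bar t)$. In $\alpha\land\neg\varphi$, every free variable of $\varphi$ must occur in $\alpha$.

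The last clause runs the program $Q$ on the current domain, with the guarded tuples satisfying $\varphi_i$ as its $i$-th input. Without this clause we obtain GNFP-UP [6]. For instance, $\mathrm{loop}(\pi)$ at $x$ is expressed by reachability fixpoints with parameters. Its only free variable is $x$, so it can be negated under the guard $x=x$.

**Normal form.** A *query game* has finitely many *labels* $X$, which are fresh relation symbols. Each label has an owner (Eve or Adam), a priority at least $2$, and a Datalog query $Q_X$ of the same arity over the signature and the labels. A label either has arity at most one or has a *guard*, a relation symbol of the same arity.

The positions on $\mathfrak A$ are the facts $X(\bar a)$ that satisfy the guard, if there is one. At $X(\bar a)$, the owner chooses a set of positions whose addition to $\mathfrak A$ makes $Q_X(\bar a)$ true. The opponent chooses a member of this set. A player who cannot move loses, and Eve wins an infinite play if its highest recurring priority is even. Play starts at a designated nullary label.

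**Theorem 2.3.** *If Adam's queries are regular and presented, it is decidable whether Eve wins a query game on some finite structure.*

**Lemma 2.4.** *A sentence as in Theorem 1.1 can be translated into such a game, won by Eve exactly on its models. For GNFP-UP sentences, the queries are negation-free GNFP-UP formulae with simultaneous fixpoints.*

Theorem 1.1 follows from these two statements. For Theorem 1.2, add a nullary label $X_1$ of Adam with query $Q_2$. Start from a new label of Eve with query $Q_1\land X_0\land X_1$, where $X_0$ is the old initial label.

**Bag graphs.** Fix a game as in Theorem 2.3. Let $k$ be the number of constants plus a positive bound on the arities and on the number of variables in each rule. A *bag* is a $k$-pointed structure all of whose elements are points. A *bag graph* $G$ is a finite directed multigraph with bags on its vertices and sets of index pairs on its edges. Its decoding $\mathrm{dec}(G)$ is the union of the bags, with constants identified, and with point $j$ of a tail identified with point $l$ of the head whenever the edge carries $(j,l)$.

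The *local game* on $G$ has positions $(v,\omega)$, where $\omega$ ranges over a finite set $\Omega$. They are of three kinds.

- A *copy* $X(\bar j)$ exists if $\bar j$ satisfies the guard of $X$ in the bag at $v$. It has the priority of $X$. It leads to "prove $Q_X(\bar j)$" if Eve owns $X$, and to "ask $X(\bar j)$" otherwise.
- At "prove $\beta$", for an atom $\beta$ of one of her programs, Eve may follow an edge and rename the indices according to its pairs. She may instead choose a rule instance with head $\beta$ inside the bag, after which Adam chooses a body atom. She may stop and win at an input atom true in the bag, or pass from a label atom to its copy. All these positions have priority $1$.
- At "ask $X(\bar j)$", of priority $0$, Adam chooses copies anywhere in $G$ whose decodings make $Q_X$ true at $\bar j$. Eve chooses one of them.

**Lemma 2.5.** *Eve wins on some finite structure if and only if she wins the local game on some bag graph from a copy of the initial position.*

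*Proof.* Given $\mathfrak A$, let $G_{\mathfrak A}$ have as vertices the $k$-tuples containing all constants, with their induced substructures as bags. Join every two vertices by an edge recording their equalities. Its decoding is $\mathfrak A$. Eve follows finite derivations for her own moves and decodes Adam's moves.

Conversely, fix a positional winning strategy on $G$. From a prove position it unfolds into a finite derivation, whose label leaves give a move in $\mathrm{dec}(G)$. Every position of $\mathrm{dec}(G)$ has a copy. Eve therefore answers a set chosen by Adam by submitting all copies of its members to her strategy. ∎

**Ranks.** Let $d$ be the number of odd priorities. Order $\mathbb Q^d$ lexicographically, with coordinates indexed by the odd priorities in decreasing order. A *ranking* $\rho$ gives each position a value at most some $\top\in\mathbb Q^d$. A move from a position of priority $p$ is *safe* if its target has rank below $\top$ and the prefix of coordinates indexed at least $p$ does not increase. If $p$ is odd, this prefix must decrease.

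A ranking is *correct* if Eve can force safe moves from all positions of rank below $\top$. For an ask position of rank $\theta$, this means that the copies of rank above $\theta$ do not make its query true. Eve wins from a position exactly when some correct ranking puts it below $\top$ [16].

## 3 Tile Trees: Certificates for Finite Models

**Values.** The *type* of a tuple over $\mathbb Q^d$ records, for any two entries, the first coordinate where they differ and which entry is smaller. Tuples of equal type are related by a type-preserving permutation of $\mathbb Q^d$. Their entrywise minimum again has that type, because taking prefixes commutes with lexicographic minima.

**Definition 3.1 (System).** A *system* is a finite directed multigraph with finitely many *registers* at each node. It prescribes a type for each node and a compatible joint type for the two ends of each edge. It also has finitely many *pairs*. For each pair, some registers are *requests*, some are *responses*, and some edges *excuse* the pair.

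A *numbering* of a system, or of a closed walk in it, assigns values that realise the types. It is *valid* on a closed walk if, for each pair not excused there, the least response is at most the least request, where $\min\emptyset=\infty$. A system is *cycle-solvable* if each closed walk has a valid numbering.

An *extension* is a finite system that maps onto the given one, preserving all labels and acting bijectively on the outgoing edges of each node. In other words, it adds finite memory.

**Classes.** Let $\preceq$ be the intersection of the preorders of Adam's queries. Let $\mathcal S$ be the finite ordered set of classes of $2k$-pointed structures. The product $ss'$ glues the last $k$ points of $s$ to the first $k$ points of $s'$ and forgets them. This makes $\mathcal S$ an ordered monoid. The class $s^\dagger$ exchanges the two halves of the points, and $\mathrm{dom}(s)$ lists the first half twice. Note that $1\preceq\mathrm{dom}(s)$. All of this is computable by Lemma 2.2.

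**Definition 3.2 (Tile).** A *tile* consists of bags $u,v$, an edge label from $u$ to $v$, and a type for the registers
$$\bot,\qquad\top,\qquad\rho(x,\omega),\qquad b(p,p').$$
Here $x\in\{u,v\}$, $\omega\in\Omega$, and $p,p'$ are *states*, that is, members of $\{u,v\}\times\mathcal S$. All registers lie between $\bot$ and $\top$.

For each $\bot\le\theta<\top$ there must be some $a\in\mathcal S$ such that, writing $a_{uv}=a$, $a_{vu}=a^\dagger$, $a_{uu}=\mathrm{dom}(a)$ and $a_{vv}=\mathrm{dom}(a^\dagger)$:

- **(T1)** $b((x,s),(y,s'))>\theta$ if and only if $s'\preceq s\,a_{xy}$.
- **(T2)** $a_{xy}a_{yz}\preceq a_{xz}$.
- **(T3)** The decoded edge, expanded by its copies of rank above $\theta$, is $\preceq a$.
- **(T4)** If "ask $X(\bar j)$" has rank at most $\theta$ at $v$, then $Q_X(\bar j)$ fails in $a_{vv}$.

There are finitely many tiles, and they can be listed. By (T1), the values $b$ determine each $a_{xy}$. By (T1) and (T2),
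$$b(p,p)=\top,\qquad b(p,p'')\ge\min\{b(p,p'),b(p',p'')\}.\tag{1}$$

A *tile tree* is a complete $\Omega$-branching tree with tiles on its nodes and compatible joint types on its edges. The $u$-part of each child, including $\bot$ and $\top$, equals the $v$-part of its parent. The initial copy has rank below $\top$ at the root. Every position of rank below $\top$, other than an ask position, satisfies the safety requirement. If Eve needs an edge at $(v,\omega)$, she uses the $\omega$-th child.

**The tree of a model.** Suppose that Eve wins on $\mathfrak A$, and fix a correct ranking of $G_{\mathfrak A}$ and a value $\bot$ below all ranks. Let $\mathfrak A_\theta$ expand $\mathfrak A$ by the decoded copies of rank above $\theta$. For vertices $x,y$, let $a_{xy}$ be the class of $(\mathfrak A_\theta,x,y)$. These classes decrease with $\theta$ and change only at ranks, so (T1) defines values $b$.

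Folding two copies of $\mathfrak A_\theta$ onto one proves (T2) for all vertices $x,y,z$. Hence (1) holds on the whole finite set of states of $G_{\mathfrak A}$. Condition (T3) follows from a homomorphism, and (T4) from correctness. Unfolding along Eve's chosen edges gives a regular tile tree.

**Traces.** A *trace* along a path chooses a state of the bag $v$ at each node. A step from $p$ to $p'$ has *forward value* $b(p,p')$ and *backward value* $b(p',p)$. A numbered closed walk is *symmetric* if, on every closed trace along one of its powers, the least forward and backward values agree. Symmetry is what Section 5 will need.

A branch *leaks* if, from some node on, it carries a value $\theta$ in registers declared equal by the types, together with a trace of the following kind. In one direction all its values exceed $\theta$, while in the other infinitely many do not. The tree of a model has no leaking branch, since a monotone sequence in the finite preorder $b>\theta$ eventually stays in one class.

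**Lemma 3.3.** *One can compute a deterministic automaton that reads paths from the root of a tile tree and outputs requests, responses and excuses, with the following properties.*

*(a) In the tree of a model, the actual values are valid on every closed walk of the finite graph generating the tree, its values and the run.*

*(b) Suppose that a numbered system generates a tile tree without leaks, together with the run. If the numbering is valid on all closed walks, then it is symmetric on all closed walks.*

**Definition 3.4 (Foldability).** A tile tree is *foldable* if no branch leaks and every infinite set of nodes on a branch contains two nodes with the following property: the segment between them has a valid numbering with equal values at both ends.

**Lemma 3.5.** *Foldability is effectively MSO-definable. The tree of a model is foldable. Every finite graph generating a foldable tree, together with the run, is cycle-solvable.*

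*Proof.* A finite automaton recognises the required segments. It tracks the possible joint types of the initial values, the current values, and the least requests and responses so far. Leaks are directly MSO-definable.

In the tree of a model, any infinite set contains two occurrences of one node of the generating graph, and Lemma 3.3(a) applies.

Finally, foldability gives a valid numbering of some power of each closed walk $w$. The minimum of its cyclic shifts by multiples of $|w|$ is a valid numbering of $w$. ∎

**Theorem 3.6.** *Eve wins on some finite structure if and only if there is a regular foldable tile tree.*

Lemma 3.5 gives one direction, and the next two sections give the other. Rabin's theorems [19] say that MSO satisfiability on trees is decidable and that satisfiable sentences have regular models. Theorem 2.3 therefore follows, by this procedure.

> **Deciding finite satisfiability**
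> 1. Translate the sentence into a query game.
> 2. Compute $\mathcal S$, the tiles, and the automaton of Lemma 3.3.
> 3. Answer Yes exactly when a foldable tile tree exists.

## 4 Numberings: From Single Cycles to All Cycles

Cycle-solvability allows values to be chosen with knowledge of the whole walk. We must choose them before knowing how the walk continues.

**Theorem 4.1.** *Every cycle-solvable system has an extension with a numbering that is valid on all closed walks.*

**Levels.** We use induction on $d$, the case $d=0$ being trivial. The *level* of a value is its first coordinate. A *levelling* assigns rationals in accordance with what the types say about levels. It is *adequate* on a closed walk if it is the first coordinate of a valid numbering of that walk. This depends only on the relative order of the levels. A system is *tame* if some extension has a levelling adequate on all closed walks.

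It suffices to prove tameness. Given such a levelling, form for each level $\lambda$ the system of dimension $d-1$ on the registers of level $\lambda$. Let an edge also excuse a pair if its head has a response to that pair below $\lambda$. Adequacy makes these systems cycle-solvable. Their numberings, obtained by induction, supply the remaining coordinates on a common extension.

We prove tameness by a second induction, on the *width*, the largest number of registers at a node. All systems below are cycle-solvable, as this property survives subgraphs, extensions and added excuses.

**Lemma 4.2.** *A system is tame in each of the following cases.*

*(a) It has a label-preserving morphism to a tame system.*

*(b) Its strongly connected components are tame.*

*(c) Each node has a designated register, and designated registers have equal levels along every edge.*

*Proof.* For (a), pull back the extension. For (b), on entering a component choose levels consistent with the entering edge. Match the component's levelling to them by an automorphism of $\mathbb Q$. No path enters a component twice, so finite memory suffices.

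For (c), the registers below the designated level form a narrower cycle-solvable system. So do those above it, once all other responses are turned into excuses. Level both by induction and put the designated level between them. On a closed walk, take the finer coordinates at the designated level from any valid numbering. ∎

**Steering.** Along a path, registers linked by equalities of levels form *threads*. A thread *dies* on an edge if no register at the head has its level. A thread of a closed walk is *persistent* if it never dies as the walk is repeated.

We will need to move from one levelling to another. Suppose that we *switch* on an edge whose tail has levels $c$. For a register $y$ of that tail and a later register $x$, write $y\sqsubseteq x$ if they are joined by a chain of registers, one at each node, whose levels are non-decreasing according to the types. Define $y\sqsupseteq x$ dually. Put
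$$\mathrm{lo}(x)=\max\{c(y):y\sqsubseteq x\},\qquad\mathrm{hi}(x)=\min\{c(y):y\sqsupseteq x\},$$
with defaults $-\infty$ and $\infty$. A node is *settled* if all these values are infinite.

To *steer towards* a levelling $t$, give $x$ the level
$$\begin{cases}\mathrm{lo}&\text{if }\mathrm{lo}=\mathrm{hi},\\ \mathrm{lo}+\varepsilon f(t)&\text{if }t\le\mathrm{lo}<\mathrm{hi},\\ \mathrm{hi}-\varepsilon(1-f(t))&\text{if }\mathrm{lo}<\mathrm{hi}\le t,\\ t&\text{otherwise.}\end{cases}$$
Here $f:\mathbb Q\to\mathbb Q\cap(0,1)$ is strictly increasing, and $\varepsilon$ is small compared with the gaps between the values of $c$ and $t$.

This expression is monotone in $\mathrm{lo}$, $\mathrm{hi}$ and $t$. If $\mathrm{lo}<\mathrm{hi}$, it lies strictly between them and is strictly monotone in $t$. Equality $\mathrm{lo}=\mathrm{hi}$ holds only on threads of the tail. So steering yields a levelling, and this levelling equals $t$ at settled nodes.

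Consider a closed walk without a switch. The least $t$-level of a register $x$ with $y\sqsubseteq x$ never decreases, so it is constant or always undefined. The dual statement holds for $\sqsupseteq$. Hence $\mathrm{lo}$ and $\mathrm{hi}$ are monotone functions of $t$, and *the steered levels on this walk are ordered exactly as $t$ is*. Moreover, *if the walk is unsettled, it has a persistent thread*.

**Lemma 4.3.** *Let $K$ be a set of edges such that $M\setminus K$ is tame. Some extension has a set $K'$ of edges above $K$ and a levelling $r$ such that $r$ is adequate on closed walks avoiding $K'$, and no closed walk through $K'$ has a persistent thread.*

*Proof.* Remember $\sqsubseteq$ and $\sqsupseteq$ from the tail of the last $K'$-edge. Let $K'$ consist of the $K$-edges with settled tails. This gives the last assertion.

After $K'$ is deleted, a settled component contains no $K$-edge, and an unsettled one satisfies Lemma 4.2(c). The remainder is therefore tame, with levelling $t$, say. After each $K'$-edge, restart the memory of $t$ and steer towards $t$. At the tail of the next $K'$-edge the levels equal $t$, so only finitely many levels occur. ∎

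**Colours.** Fix a set $U$ of pairs. Requests and responses of these pairs, and the threads containing them, are *marked*. A choice of finer coordinates on a finite marked thread gives a vector of least requests and least responses for the pairs in $U$. The *colour* of the thread is the set of all such vectors.

A colour is a union of types and is closed under minima. So there are finitely many colours, and finite memory can record the colour that each thread has so far. We assume that it does.

A non-empty set of colours is *good* if one can choose a vector from each so that their minimum has response at most request, for every pair in $U$. Good sets are closed under unions. A set is *bad* if it has no good subset.

Suppose that no pair of $U$ is excused on a validly numbered closed walk. If the marked threads of least level are all finite, then their colours form a good set, by closure under minima.

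**Lemma 4.4.** *Let $M,K,r$ be as produced by Lemma 4.3, suppose that no pair of $U$ is excused, and let $B$ be bad. Some extension has a levelling $r_B$ that is adequate on closed walks avoiding $K$. On each closed walk through $K$, all marked threads of least $r_B$-level have colours outside $B$.*

*Proof.* We first define a finite control. It has two modes, *seek* and *hold*, and a *pivot* register $y$ at the tail of the last switch. In seek mode, $x$ is *low* if $y\not\sqsubseteq x$. In hold mode, $x$ is low if $y\sqsupseteq x$ and $x$ is not in the thread of $y$. Whenever a node has a low marked register, the thread of the least such register becomes the *candidate*. On the next edge, apply the first applicable rule.

1. If the candidate dies with colour in $B$, switch to seek, with the candidate as pivot.
2. If the candidate is new, switch to hold, with the candidate as pivot.
3. If the mode is hold, the tail is settled and the edge is in $K$, *restart*. This means switching to seek with the least register as pivot. If there is no register, everything counts as low.

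We claim that no closed walk has a switch but no restart. Otherwise, number such a walk validly, and let $\lambda$ be its least marked level. Candidates strictly descend during a period of hold mode, so every such period ends by rule 1.

Let $x$ be marked and of level $\lambda$. In seek mode $x$ is low, since otherwise it would lie strictly above the dead pivot, which is marked. In hold mode, the current node has a register $z$ of level at least $\lambda$ with $y\sqsupseteq z$. It lies on the pivot's thread or on the chain leading to the next candidate. Hence $y\sqsupseteq x$.

In both modes the thread of $x$ is or becomes the candidate. It cannot be replaced by a lower one, so it dies with colour in $B$. Thus $B$ has a good subset, a contradiction. The claim follows, and it bounds the number of switches between restarts.

Now scale $r$ into $(0,1)$. On a switch to hold, steer towards $r$. On a switch to seek, steer towards a negative translate of $r$ lying below all current levels. At the tail of a restart the levels equal $r$, so finitely many levels occur. This defines $r_B$. A closed walk avoiding $K$ has no switch, so $r_B$ is adequate on it.

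A closed walk through $K$ with a marked register has a restart. Otherwise it has no switch and is settled. In seek mode the marked register would then cause a switch, and in hold mode the $K$-edge would.

Between two restarts, the candidates have negative and strictly decreasing levels. Indeed, the steering formula puts low registers below the pivot, and puts all other registers outside the pivot's thread above it. Before the first candidate, low registers are negative and all others are positive. So a marked thread of least level is the last candidate before some restart. It died without invoking rule 1, and its colour is outside $B$. ∎

**Lemma 4.5.** *Suppose that $M\setminus K$ is tame and every $K$-edge excuses all pairs outside $U$. Then $M$ is tame.*

*Proof.* We use induction on $|U|$. The induction hypothesis gives the following fact about any system satisfying the assumptions.

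$(*)$ *If deleting all edges that excuse a pair of $U$ leaves a tame system, then the system is tame.*

To see this, remember the excuses since the last $K$-edge. Let $K_i$ consist of the $K$-edges that end a period in which $i\in U$ was excused. Declaring that $K_i$ excuses $i$ changes nothing on closed walks. After all $K_i$ are deleted, each component lacks either $K$-edges or excuses for $U$, so it is tame. Restore the sets $K_i$ one at a time, using the hypothesis for $U\setminus\{i\}$. This proves $(*)$.

We may therefore assume that no pair of $U$ is excused. Apply Lemma 4.3 and rename $K'$ as $K$. Pass to an extension carrying $r_B$ for every bad $B$. We show that each of its subgraphs $D$ is tame, by induction on the number of edges. We may assume that $D$ is strongly connected. We may also assume that it has a $K$-edge and a marked register, since otherwise $r$ is adequate.

Let $\theta_B$ be the least $r_B$-level of a marked register in $D$. Let $E_B$ be the set of edges on which a marked thread of that level dies. Apply Lemma 4.4 to a closed walk through all edges of $D$. It shows that $E_B$ is non-empty and that these threads have colours outside $B$. By induction, $D\setminus E_B$ is tame.

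*An auxiliary game.* We repeatedly choose a bad set, and an opponent chooses a colour outside it. We win if the recurring colours form a good set, or if he cannot move. As good sets are closed under unions, either we have a finite-memory winning strategy or he has a positional one [22].

Suppose that he has a positional winning strategy $c$. Every non-empty subset of its range is the recurring set of some play, so the range $B^*$ is bad. But then $c(B^*)\in B^*$ is an illegal move. So we have a winning strategy.

*Selecting threads.* Extend $D$ by the memory of this strategy. While it proposes $B$, *select* each thread born at $r_B$-level $\theta_B$. When a selected thread dies on an edge of $E_B$, pass its colour to the strategy. Then suspend selection until a further $K$-edge has been crossed.

Let $p_B=r_B-\theta_B$ on registers with $r_B<\theta_B$ and on threads selected under $B$, and let $p_B=\infty$ elsewhere. This is a *partial* levelling: its finite part is downward closed at each node and along each edge. Validity and adequacy extend to partial numberings in the obvious way, and both are preserved by minima. Put $p=\min_Bp_B$.

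The partial levelling $p$ is adequate on every closed walk. On a walk avoiding $K$, the proposal and the suspension status are constant. So each $p_B$ is a translate of $r_B$ restricted to an initial segment of levels, and is adequate.

On a walk through $K$, the marked threads with finite $p$-level are exactly the selected marked ones, and they all have level $0$. If there are any, their colours form a good set because the strategy is winning. Pairs outside $U$ are excused.

*Completing the levelling.* Let an edge excuse $i\in U$ if its head has a response to $i$ of finite $p$-level. Consider a component that remains when these edges are deleted. If it avoids $K$, it is tame.

Otherwise, adequacy shows that no marked thread is selected in it. The proposal $B$ is then constant and selection is never suspended, so the component maps to $D\setminus E_B$. It is again tame. By $(*)$, the system with the added excuses is tame, with levelling $r'$, say.

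Translate $r'$ above all finite values of $p$ and take $\min(p,r')$. If a pair is newly excused on a closed walk, it has a response of finite $p$-level there, and adequacy of $p$ settles it. For all other pairs, validity is preserved by minima. Hence $D$ is tame. ∎

Taking $K$ to be all edges and $U$ to be all pairs completes the proof of Theorem 4.1.

## 5 Soundness: Closing the Tree without Creating Matches

Fix a regular foldable tile tree. By Lemma 3.5, Theorem 4.1 and Lemma 3.3(b), it is generated by a finite numbered system $M$ whose closed walks are symmetric. We first fold the tree into a finite graph and then pass to a covering of that graph.

For a threshold $\theta$, draw an *arc* $p\to p'$ between states at equal or adjacent tree nodes if $b(p,p')>\theta$. It is *reversible* if also $b(p',p)>\theta$.

**Lemma 5.1.** *There is a bound on the number of irreversible arcs on a walk.*

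*Proof.* By (1), the arcs of each tile form a preorder. Removing excursions shows that a walk between states at equal or adjacent nodes can be replaced by one arc. In particular, no irreversible arc lies on a cycle. The replacing arc is therefore irreversible whenever the walk contains an irreversible arc.

Suppose that a walk has very many irreversible arcs. They are distinct, and the tree has bounded degree. So there is a branch onto which many of them project at distinct depths. By the Erdős–Szekeres theorem, many of these depths occur in monotone order.

We can thus choose many visits to the branch, at monotone depths, with an irreversible arc between any two. Between consecutive visits, cut the walk at its first visits to the intervening nodes of the branch, and replace each piece by one arc. This gives a trace, read downwards or upwards, with an irreversible step between any two chosen visits. Two visits share their node of $M$ and their state. This contradicts symmetry. ∎

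Let $h_\theta(p)$ be the largest number of irreversible arcs on a walk from $p$. Identify tree nodes that agree on their node of $M$ and on $h_\theta$ for all ranks $\theta<\top$. The images of the tree edges form a finite connected bag graph $H$. The function $h_\theta$ never increases along an arc, and it decreases along irreversible ones. So every arc on a cycle in $H$ is reversible.

**Patterns.** A *pattern* $W$ is a graph with a class $a_e\in\mathcal S$ on each edge. Edges may be traversed backwards, and then carry $a_e^\dagger$. The structure $\llbracket W\rrbracket$ starts with $k$ elements per vertex and glues in a representative for each edge. A *match* of $W$ in another pattern is a vertex map that sends the ends of each edge $e$ to the ends of a walk with product $\succeq a_e$.

For fixed $\theta$, the tiles make $H$ a pattern. Its arcs along an edge $e$ from $v$ to $w$ are the pairs $(v,s)\to(w,s')$ with $s'\preceq sa_e$. Reversibility on cycles is the familiar condition behind profinite closures of rational sets [18, 20]. We need a stronger consequence, in the spirit of [1].

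**Lemma 5.2.** *For every $m$, the pattern $H$ has a finite connected covering $H'$ such that each match in $H'$ of a pattern with at most $m$ vertices lifts to a match in the universal covering.*

By (T1) and (T2), each vertex $v$ has a class $u_v$ such that, for every edge $e$ leaving $v$ in either orientation,
$$\mathrm{dom}(a_e)=u_v\qquad\text{and}\qquad u_va_e\preceq a_e.\tag{2}$$

**Lemma 5.3.** *There is a finite covering $H'$ with the following property. If a query of Adam holds in $\llbracket H'\rrbracket$ at points of a vertex above $v$, then it holds at the same points in $u_v$.*

*Proof.* An element of $\llbracket W\rrbracket$ can be named by at most two vertices and an element of a representative. A Datalog program on patterns can derive the equalities between names and then simulate the query. So there is a number $n$, independent of $H'$, with this property: every true instance in $\llbracket H'\rrbracket$ has a witness pattern $W$, matched in $H'$, with a tree decomposition whose bags have at most $n$ vertices. Apply Lemma 5.2 with $m=5n$.

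Take a binary decomposition of $W$ whose root bag consists of the queried vertex. Working upwards, we replace the part of $W$ below each bag $\bar x$ by a matched pattern with at most $2n$ vertices. The replacement keeps the images of $\bar x$, and its structure, pointed at $\bar x$, is $\succeq$ the original one.

Once the two children have been replaced, the current part has at most $5n$ vertices. Lift its match to the universal covering. Replace its edges by the witnessing walks and map them into a finite subtree with at least one edge. These steps only increase the class.

Next remove leaves outside the image of $\bar x$, keeping at least one edge. By (2), this cannot decrease the class. Finally, suppress the vertices of degree two outside that image, multiplying their edge labels. At most $2n$ vertices remain, and projection gives a match in $H'$.

At the root, pruning leaves one edge at a vertex above $v$. By (2), its class, pointed there, is $u_v$. ∎

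*Proof of Theorem 3.6, soundness.* Take a common finite covering $H'$ of the coverings given by Lemma 5.3 for all ranks $\theta<\top$. The conclusion of the lemma persists, since queries are preserved by homomorphisms. Lift the bags and ranks to $H'$. The safety requirements at copies and prove positions are inherited.

Consider an ask position of rank $\theta<\top$. By (T3), the structure $\mathrm{dec}(H')$, expanded by the copies of rank above $\theta$, is $\preceq\llbracket H'\rrbracket$ when both are pointed at this vertex. By Lemma 5.3 and (T4), the query fails. The ranking is therefore correct, and Eve wins on $\mathrm{dec}(H')$ by Lemma 2.5. ∎

## 6 Expressive Power: Beyond Unguarded Parameters

The extended version of [7] separates GSO-definable Datalog from nested guarded queries. For Theorem 1.3 we must also handle negation and alternating fixpoints. Consider the query $\mathrm{Relay}$, in which two routes are jointly supervised by a sequence of hubs:
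$$\begin{aligned}P(x,y)&\leftarrow s(x),s(y),\\P(x',y')&\leftarrow P(x,y),a^+(x,x'),b^+(y,y'),h(c,x),h(c,y),h(c,x'),h(c,y'),\\\mathrm{Relay}&\leftarrow P(x,y),t(x),t(y).\end{aligned}$$
If a hub is used twice, the steps from its first use to its second can be merged. So the hubs may be assumed distinct. Four guarded functions then record the endpoints chosen for each hub, and the rest is reachability among hubs. Hence $\mathrm{Relay}$ is GSO-definable.

Its witnesses, however, are long ladders that cannot be cut along guarded sets. Appendix D turns this into a proof of Theorem 1.3.

## 7 Conclusions

An effectively presented finite Myhill–Nerode index suffices for finite reasoning with Datalog queries, even under alternating recursion. Two questions remain. Our procedure does not extend the ExpTime bound of [5] to full PDL with loops. We also do not know whether finite entailment is decidable for homomorphism-preserved GSO queries outside Datalog, since Lemma 5.3 relies on witnesses of bounded treewidth.

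## A Appendix for Section 2

### Proof of Lemma 2.2

Let $w$ bound the treewidth of witnesses. Call a pointed structure *thin* if it has treewidth at most $w$ after its points and constants are deleted.

Suppose that $F\oplus C\models Q(\bar c)$, and regard $\bar c$ as further points of $C$. Assign each fact of a witness to a fact of $F$ or $C$ with the same image. Replace its elements that map to points or constants by the corresponding entries of that fact. This gives thin structures $F_0\to F$ and $C_0\to C$ with $F_0\oplus C_0\models Q(\bar c)$. So thin contexts suffice to test $\preceq_Q$.

(a) For GSO, finite index follows from compositionality [10, 7]. The existence of a thin context separating two given structures is decidable by Courcelle's theorem [10].

For a homogeneous template, associate with $F$ the set of orbits onto which homomorphisms send its points and constants. These sets are computable and finite in number. By homogeneity they compose under gluing and determine the query. Thin structures are generated by finitely many operations on structures with boundedly many points. Saturating under these operations lists the orbit sets of all thin contexts, which decides $\preceq_Q$.

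(b) Finitely many contexts determine the joint preorder. Glue the structures $F_0$ obtained for these contexts along their points. The result is thin and equivalent to $F$. Saturation under the generating operations, modulo the decidable equivalence of finite index, therefore finds all classes. ∎

### Proof of Lemma 2.4

Consider the usual evaluation game, in which negation exchanges the roles. At a Datalog connective, the verifier chooses inputs that make the program true, and the falsifier chooses one input tuple to check. Unfolding $Y$ has a priority $\mathrm{pr}(Y)\ge2$. It is larger for outer binders, and it is odd exactly when Eve is the verifier at the binder.

Cut plays into *stages* at the negations. Within a stage the verifier is fixed. By positivity she unfolds only her own variables, so she loses an infinite stage. Her useful strategies for one stage are thus finite trees.

For each subformula $\alpha\land\neg\chi$ and each priority $p$, introduce a label $X_{\chi,p}$ of priority $p$, owned by the verifier of $\chi$. If $\alpha=R(\bar t)$, the label has guard $R$ and stands for $\bar t$. If $\alpha$ is an equality, the label is unary and stands for either side.

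Define negation-free formulae $\psi^p$, where $p$ is the highest priority seen so far in the stage. The translation fixes atoms of the signature and commutes with $\land$, $\lor$, $\exists$ and Datalog connectives. Further,
$$(\alpha\land\neg\chi)^p=\alpha\land X_{\chi,p}(\bar t),\qquad Y(\bar t)^p=Y_{\max(p,\mathrm{pr}(Y))}(\bar t).$$
A binder with body $\psi$ becomes component $p$ of the simultaneous least fixpoint of the equations $Y_q=\mathrm{gdd}\land\psi^q$.

The query of $X_{\chi,p}$ matches its arguments with $\bar t$ and asserts $\chi^2$. Free variables $Y_q$ are replaced by their fixpoint formulae, from the innermost outwards. This terminates because the translation does not enter negations. The parameters of these variables occur in $\alpha$, so no new free variable appears. The initial label belongs to Eve and has query $\varphi^2$.

A set of positions satisfies one of these queries exactly when the verifier has a finite strategy for the stage with all exits in that set. Contracting stages preserves the highest recurring priority, so the two games have the same winner.

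Datalog is closed under all the operations used, with parameters as extra arguments. So is GSO, because fixpoint variables and inputs of connectives range over guarded relations. Adam's queries involve only connectives under an odd number of negations. Lemma 2.2(a) therefore gives presentations for them. ∎

## B Appendix for Section 3 (Proof of Lemma 3.3)

Number the nodes along a path, and let $P_j$ be the set of states of the bag $v$ at node $j$. Node $j$ stores $b$ on $P_{j-1}\cup P_j$. Put $\delta(p,p')=\min\{b(p,p'),b(p',p)\}$. This function also satisfies (1).

**Names.** An *object* at node $j$ is a register value $g<\top$ together with a class of $P_j$ under the equivalence $\delta>g$. It continues to node $j+1$ if $g$ is still a register value there and some new state has $\delta>g$ to the class. By (1), continuation is a partial injection.

Give each new object a name from a fixed finite pool, and choose one of its states as its *root*. Each name will have two pairs. An edge excuses both, unless the name denotes a continuing object on that edge.

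**Events.** Let $\tau$ be a register at node $t$. Suppose that its value is carried at nodes $s+1,\dots,t$, is absent from node $s$, and is not a $b$-value within $P_t$. At nodes $s,\dots,t$, the *cone* of $\tau$ consists of the registers less than $\tau$. At each earlier node, it consists of the registers that are at most some cone register of the next node.

A trace *avoids* the cone if the $\delta$-value of none of its steps lies in it. A trace $x$ is *blocked forwards* if no trace joining $x_s$ and $x_t$ has all its forward values above $\tau$. We call $\tau$ a *forward event* of a name if a trace from its root, defined on $[s,t]$, avoids the cone and is blocked forwards. Backward events are defined dually.

One pair of the name has the forward events as requests and the backward events as responses. The other pair reverses these roles. All these notions are MSO-definable from the types on the path, so an automaton computes them.

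We use two observations.

**(E1)** *If traces $x,x'$ from the same root both avoid the cone, then they are blocked in the same directions.* Indeed, induction using (1) keeps $\delta(x_j,x'_j)$ outside the cone. At $j=s$ and $j=t$ it therefore exceeds $\tau$, so the endpoints can be exchanged.

For the second, consider a branch that repeats a numbered closed walk from node $T$ on. Call a value *persistent* if it occurs at every node of that walk. Late events have non-persistent values. For such a value $\theta$, let $g(\theta)$ be the greatest persistent value below it, which exists because $\bot$ is persistent.

**(E2)** *There is $N$ such that the cone of a late $\tau$ of value $\theta$ consists, at nodes $T,\dots,s-N$, of the registers at most $g(\theta)$.* Going backwards, the largest cone value never increases and never falls below $g(\theta)$. A non-persistent value cannot last for a whole period, which proves the claim. In particular, the cone up to node $T$ is a set $\Gamma_{g(\theta)}$ depending only on $g(\theta)$.

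A *$\theta$-window* is a maximal interval $s+1,\dots,t$ of nodes carrying $\theta$. Its last node has no $b$-value $\theta$ within $P_t$, since these values are also stored at node $t+1$.

**Proof of (a).** Suppose that a name is not excused on a closed walk and has a backward event of value $\theta'$ there. We find a forward event of value at most $\theta'$. The other pair is treated symmetrically.

Put $g=g(\theta')$. Call an infinite trace from the root *admissible* if it avoids $\Gamma_g$ and has $\delta>g$ after node $T$. By (E2) and König's lemma, the witnesses of late events yield an admissible trace. Choose an admissible $x$ that maximises $\theta=\liminf_j\delta(x_j,x_{j+1})$.

If $\theta>\theta'$, then $x$ avoids the cones of late occurrences of the event and is not blocked. This contradicts (E1). So $g<\theta\le\theta'$. Hence $\theta$ is not persistent and $g(\theta)=g$, and $x$ avoids the cone of every late $\theta$-window.

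Suppose that only finitely many of these windows give forward events. Reroute $x$ inside the others, keeping their endpoints, so that eventually all forward values exceed $\theta$. The preorder $b>\theta$ on the states of the model is finite, so eventually all backward values exceed $\theta$ too. Changing from $x$ to the rerouted trace at a late enough window gives an admissible trace with a larger limit inferior. This contradicts the choice of $x$. So there is a forward event of value $\theta$ on the closed walk.

**Proof of (b).** Suppose that symmetry fails. Up to duality, some periodic trace $x$ has least backward value $\theta$ and all forward values above $\theta$. There is no leak, so $\theta$ is not persistent.

Put $g=g(\theta)$. The object formed by $g$ and the class of $x_T$ continues forever, so its name is not excused on the closed walk. Extend $x$ back to the root of this object by steps with $\delta>g$. By (E2), $x$ avoids the cone of every late $\tau$ of value at most $\theta$.

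Take a late $\theta$-window containing a step of $x$ with backward value $\theta$. Then $x$ is blocked backwards. Otherwise there would be a cycle of arcs $b>\theta$ through this step, and (1) would make the step reversible. So there is a backward event of value $\theta$.

Validity gives a recurring forward event of the same name with value at most $\theta$. By (E1), it blocks $x$ forwards. But all late forward values of $x$ exceed $\theta$, a contradiction. ∎

## C Appendix for Section 5 (Proof of Lemma 5.2)

Let $\alpha$ be a set of edges of a base graph, closed under reversal. For a vertex $x$ of a covering, the *coset* $\alpha[x]$ is the set of vertices reachable from $x$ by walks that project into $\alpha$. We use Otto's theorem on $N$-acyclic groupoids [17, Sections 8–9], stated for a component of the Cayley graph.

> For every finite connected graph and every $N$, there is a finite connected covering with no *coset cycle* of length $2\le n\le N$. A coset cycle is a sequence $(x_i,\alpha_i)_{i\in\mathbb Z_n}$ such that, for all $i$,
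> $$x_{i+1}\in\alpha_i[x_i]\quad\text{and}\quad(\alpha_{i-1}\cap\alpha_i)[x_i]\cap(\alpha_i\cap\alpha_{i+1})[x_{i+1}]=\emptyset.$$

**Lifting cosets.** Assume $N\ge3$. The case $n=2$ gives $\alpha[x]\cap\beta[x]=(\alpha\cap\beta)[x]$. The case $n=3$ shows that three pairwise intersecting cosets have a common vertex. By induction, so does any finite pairwise intersecting family. The remaining cases show that the intersection graph of at most $N$ cosets is chordal.

Let $Z$ be a set of vertices. Take a family of at most $N$ cosets that includes the singletons $\emptyset[z]$ for $z\in Z$. Its maximal cliques form a tree in which the cliques containing any one coset are connected. Choose a common vertex for each clique. For the clique containing $\{z\}$, this vertex is $z$.

Join the vertices of adjacent cliques by a walk within the intersection of the edge sets of their shared cosets. Lift this tree of walks to the universal covering. Any two members of $Z$ lying in a listed $\alpha$-coset now have lifts joined by an $\alpha$-walk.

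**Lifting matches.** Consider the arcs along the edges of $H$. Let $\Delta$ range over their strongly connected components and over the single arcs between components. View each $\Delta$ as an undirected graph mapping to $H$. By reversibility, every walk in a component follows arcs. A walk from the tail to the head of a single arc is homotopic to that arc.

Fold each $\Delta$ and complete it to a finite covering $H_\Delta$ of $H$ [21]. Folding does not change the homotopy classes of walks readable between two given states. Let $H_1$ be a finite normal covering that factors through all $H_\Delta$. Obtain $H'$ by applying Otto's theorem to $H_1$.

A pattern with $m$ vertices has boundedly many differently labelled edges. Each is matched by a walk, whose successive products give a sequence of arcs starting from the class $1$. This sequence splits into at most $2|V(H)||\mathcal S|$ pieces, each inside one $\Delta$. Let $Z$ consist of the matched vertices and the endpoints of all pieces.

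Consider a piece from $x$ to $y$, read in $\Delta$ from state $p$ to state $p'$. By normality, some covering map $\pi:H_1\to H_\Delta$ sends the image of $x$ to $p$. It then sends the image of $y$ to $p'$. Let $\alpha$ be the preimage under $\pi$ of the edges of the folded $\Delta$. Then $y\in\alpha[x]$.

Choose $N$ large enough for all these cosets and singletons, and lift $Z$ as above. The lifts of $x$ and $y$ are joined by an $\alpha$-walk. Up to homotopy, it is read along arcs from $p$ to $p'$. Concatenating the pieces gives, for each edge of the pattern, a walk whose product is at least the original product. So the lift is a match. ∎

## D Appendix for Section 6 (Proof of Theorem 1.3)

Let $L_n$ have elements $x_0,\dots,x_n$, $y_0,\dots,y_n$ and $c_1,\dots,c_n$. Its $i$-th *step* consists of $a(x_{i-1},x_i)$, $b(y_{i-1},y_i)$, and the four $h$-facts from $c_i$ to these endpoints. Put $s$ on $x_0,y_0$ and $t$ on $x_n,y_n$.

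The *span* of a structure with a homomorphism to $L_n$ is the largest number of consecutive steps that lift to it together. The structure $L_n$ satisfies $\mathrm{Relay}$, and every derivation in it uses the steps in order. Hence a structure over $L_n$ of span below $n$ fails $\mathrm{Relay}$.

**Gluing.** Arrange pieces of span at most $\ell$ in a tree. Let them share at most $m$ common parameters. Let adjacent pieces also share at most one element, or the ends of a fact present in both. We claim that the result has span at most $(m+1)(\ell+4)$.

Otherwise some $\ell+3$ consecutive lifted steps avoid the parameters. Deleting a guarded set does not disconnect the remaining vertices of the inner $\ell+1$ steps. Indeed, one of the two routes stays intact, and every inner route vertex has two hubs. So the inner steps have all their vertices in one piece. Their facts lie in that piece too, since $L_n$ has at most one binary fact on any two elements. This contradicts the bound $\ell$.

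**Witnesses of bounded span.** Let $\psi$ be a negation-free GNFP-UP formula, true at $\bar a$ in $L_n$ under a guarded valuation of its relation variables. Then $\psi$ has a witness over $L_n$ whose span is bounded independently of $n$.

This follows by induction on $\psi$. Include in each witness the substructures induced by $\bar a$ and by the arguments of its relation-variable facts. Conjunction glues witnesses along boundedly many elements. A fixpoint glues witnesses for its bodies in a tree, along its parameters and guarded tuples. The gluing bound covers both cases, and the other cases are immediate.

**An indistinguishable structure.** Suppose that a GNFP-UP sentence defines $\mathrm{Relay}$ over finite structures, and take its query game. For each position and legal move on $L_n$, fix a witness of bounded span. Introduce a unary colour for each element of $L_n$. Write guarded existential rules that attach each coloured witness to every tuple having the guard and colours of its position.

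The chase of these rules is a tree of witnesses. For large $n$ its span is therefore below $n$, and its colours define a homomorphism to $L_n$. So it avoids the union of conjunctive queries that detects a colour clash or a coloured copy of $L_n$.

By finite controllability [4], guarded rules with a model avoiding such a union also have a finite one. Let $\mathfrak C$ be its coloured part. Then $\mathfrak C$ maps to $L_n$ and fails $\mathrm{Relay}$.

Every move on $\mathfrak C$ projects to $L_n$. By the rules, every move on $L_n$ lifts at every preimage of its position. The game therefore has the same winner on both structures, a contradiction. ∎
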